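\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Linear Regression from Heterogeneous Batches of Constant Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data arrive in batches, each drawn from one of $k$ unknown sub-populations. We want the $d$-dimensional regression vector of a sub-population that supplies an $\alpha$ fraction of the batches. Let $q=\min\{k,1/\alpha\}$. Jain, Sen, Kong, Das and Orlitsky recover this vector from $\tilde O(d/\alpha^2)$ batches of size two and $\tilde O(\sqrt q/\alpha)$ batches of size $\tilde O(\sqrt q)$, one of which serves as a reference. We show that only the reference has to be long. For every constant $t$, a polynomial-time algorithm succeeds with the same number of pairs, $\tilde O(q^2/\alpha^2)$ batches of size $2t$, and a single reference batch of size $\tilde O(q^{1/t})$. The input distributions may still be different, unknown and heavy-tailed, and no separation is needed. We prove that the exponent $1/t$ is optimal for every $t$, even if batches have size $2t+1$. For finite $k$, we also reduce the dependence on the condition number from polynomial to polylogarithmic and drop every assumption on the other sub-populations. This costs $\tilde O(k)$ more reference samples and polynomially many constant-size batches.
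\end{abstract}

\section{Introduction}

When data are gathered from many users or devices, most of them contribute only a handful of samples. A standard model groups the sources into $k$ sub-populations and treats the samples of one source as a \emph{batch}, drawn i.i.d.\ from the distribution of its sub-population. For a sub-population that obeys $y=w\cdot x+\eta$ with $x\in\R^d$, the task is to estimate $w$, although the grouping is hidden and every batch has far fewer than $d$ samples.

Jain et al.~\cite{JSK} solved this problem in polynomial time under weak distributional conditions. Their main theorem uses three kinds of data: many \emph{small} batches of size two, a collection of \emph{medium} batches, and one \emph{reference} batch that singles out the sub-population of interest. Each medium batch is tested against the reference and then kept or discarded. The test forces the length of all medium batches to grow with the number of sub-populations, and long batches are the scarce resource. We ask what can be learned when every batch except the reference has constant size.

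\subsection{Our Results}

Suppose the target sub-population supplies an $\alpha$ fraction of the batches, and let $q=\min\{k,1/\alpha\}$.

\begin{theorem}[Informal]
Fix an integer $t\ge1$. From $\tilde O(d/\alpha^2)$ batches of size two, $\tilde O(q^2/\alpha^2)$ batches of size $2t$, and one reference batch of size $\tilde O(q^{1/t})$, the regression vector can be estimated in polynomial time to within $o(\sigma)$, where $\sigma^2$ bounds the noise variance. Conversely, if all other batches have size at most $2t+1$, then however many there are, a reference batch of size $\Omega(\min\{q^{1/t},d\})$ is needed for accuracy $o(\sigma/\sqrt{\log q})$.
\end{theorem}

The table compares the requirements at constant accuracy, without logarithmic factors.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& pairs & medium batch size & medium batches & reference size\\
\midrule
\cite{JSK} & $d/\alpha^2$ & $\sqrt q$ & $\sqrt q/\alpha$ & $\sqrt q$\\
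Theorem~\ref{thm:main}, $t=2$ & $d/\alpha^2$ & $4$ & $q^2/\alpha^2$ & $\sqrt q$\\
Theorem~\ref{thm:main}, fixed $t$ & $d/\alpha^2$ & $2t$ & $q^2/\alpha^2$ & $q^{1/t}$\\
\bottomrule
\end{tabular}
\end{center}
We use more medium batches than~\cite{JSK}, but up to logarithms their number does not depend on $d$, and for $d\ge q^2$ it is at most the number of pairs. In that regime, if the small batches have four samples, the medium batches of~\cite{JSK} can be dropped altogether. If they have six, the reference also shrinks from $q^{1/2}$ to $q^{1/3}$.

The bounds of~\cite{JSK} grow polynomially with the condition number of the inputs, and require bounded second moments in all sub-populations. For finite $k$, Theorem~\ref{thm:cond} makes the first dependence polylogarithmic and removes the second requirement. It applies even when all batches other than the reference are pairs.

\subsection{Comparison to Prior Work}

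Kong et al.~\cite{KSS} introduced the combination of small and medium batches. They assume isotropic Gaussian inputs and separated regression vectors, and use medium batches of size $\tilde O(\sqrt k)$. Under similar assumptions, a sum-of-squares method~\cite{KSKO} uses $k^{\Theta(j)}$ medium batches of size $\tilde O(jk^{1/j})$, and reaches logarithmic size at quasi-polynomial cost.

List-decodable regression allows the other batches to be adversarial. Das et al.~\cite{DJKS} need batches of size $\tilde\Omega(1/\alpha)$. Diakonikolas et al.~\cite{DKKLP} use $(jd)^{O(j)}\mathrm{poly}(1/\alpha)$ batches of size $O_j(\alpha^{-6/j})$, for isotropic inputs with certifiably bounded higher moments. For batches of size one, Cao, Qi and Wang~\cite{CQW} learn the density of a mixture of linear regressions in polynomial time, and recover the vectors when there is no noise. They require standard Gaussian inputs and a common Gaussian noise.

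\textbf{Our improvement over prior work.} Each of the batch algorithms above needs many batches whose length grows with $k$ or $1/\alpha$. Ours needs one such batch per sub-population, and its length has the optimal exponent. The algorithm is spectral, assumes only four moments, and keeps the sample complexity linear in $d$. Unlike~\cite{KSKO,DJKS,DKKLP}, it does not treat adversarial batches.

\subsection{Techniques and Organization}

As in~\cite{JSK}, we run gradient descent with clipped gradients, and use pairs to find a low-dimensional subspace near the expected gradient $\mu$. The pair estimator goes back to~\cite{KSS}. Applied to the two halves of a batch of size $2t$, it gives a subspace $W$ of dimension about $q$ near $\mu^{\otimes t}$. We build $W$ one tensor factor at a time, following the iterated projections of Li and Liu~\cite{LL}; see also~\cite{DK24}.

The main new step recovers $\mu$ from $W$ and about $q^{1/t}$ reference samples, without classifying any batch. Let $\ell\approx q^{1/t}$. We remove the $\ell$ heaviest directions from the first tensor factor of $W$, and contract that factor with a noisy estimate of $\mu$. This shrinks the total squared mass of a basis of $W$ by a factor of about $\ell$. It shrinks $\mu^{\otimes t}$ by only a constant factor, unless $\mu$ is near the removed directions. The latter must therefore happen at one of the $t$ steps, which places $\mu$ near a known space of dimension $t\ell$.

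This dichotomy and the exponent $1/t$ have a counterpart in the covering theorem of Diakonikolas and Kane~\cite{DK20}, whose cover has size exponential in $q^{1/t}$. Steering the recursion by the reference samples makes the running time polynomial.

Section~\ref{sec:results} states the results and Section~\ref{sec:alg} describes the algorithm. All proofs are in the appendices.

\section{Problem Formulation and Main Results}\label{sec:results}

\subsection{Problem Formulation}

There are distributions $\D_0,\dots,\D_{k-1}$ on $\R^d\times\R$, where $k=\infty$ is allowed. Each batch is assigned one of them before any sample is drawn, and then receives i.i.d.\ samples from it, independently of the other batches. The target is $\D_0$. We are given a collection $B_s$ of batches of size at least two, a collection $B_m$ of batches of size at least $n_m$, and a reference batch $b^*$ of $n^*$ samples from $\D_0$. At least an $\alpha_s$ fraction of $B_s$ and an $\alpha_m$ fraction of $B_m$ come from $\D_0$. This is the setting of the main theorem of~\cite{JSK}, where $n^*=n_m$.

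\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and the spectral norm of matrices, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $V$ is $P_V$. A tensor $T\in V^{\otimes j}$ is also read as an array whose rows are indexed by its first factor. Thus $TT^\top$ is an operator on $V$ of trace $\|T\|^2$, and $T^\top g\in V^{\otimes(j-1)}$ is the contraction with $g\in V$. We let $\E_i$ be expectation under $\D_i$, $\Sigma_i=\E_i[xx^\top]$, and $\clip_\kappa(a)=\max\{-\kappa,\min\{a,\kappa\}\}$. Running times count real arithmetic operations, with exact eigendecompositions.

\subsection{Data Distributions}\label{sec:assump}

\begin{enumerate}
\item (Target inputs) $\E_0(u\cdot x)^4\le C(\E_0(u\cdot x)^2)^2$ for all $u$, and $I\preceq\Sigma_0\preceq C_1I$.
\item (Target outputs) Under $\D_0$, $y=w_0\cdot x+\eta$, where $\E[\eta\mid x]=0$ and $\E[\eta^2\mid x]\le\sigma^2$. Either $\eta$ is symmetric given $x$, or $|\eta|\le2\sigma$. Also $\|w_0\|\le M$, where $M\ge2\sigma$.
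\item (Other sub-populations) $\|\Sigma_i\|\le C_1$ for all $i$. Their outputs are arbitrary.
\end{enumerate}
These conditions are weaker than those in the main theorem of~\cite{JSK}, which takes $\eta$ to be symmetric and independent of $x$, and $\|x\|=O(\sqrt d)$. The algorithm knows $k,\alpha_s,\alpha_m,C,C_1,\sigma,M$. Unless stated otherwise, constants may depend on $C$ and $C_1$, and tildes hide polylogarithmic factors in $d,t,1/\alpha_s,1/\alpha_m,1/\epsilon,1/\delta,M/\sigma$.

\subsection{Main Results}

\subsubsection{Estimating regression vectors}

\begin{theorem}\label{thm:main}
There is $c=c(C,C_1)$ such that the following holds under Assumptions 1--3. Let $t\ge1$ be an integer, let $\epsilon,\delta\in(0,1)$, and put
\[
r_s=\min\Big\{k,\frac1{\alpha_s\epsilon^2}\Big\},\qquad r_m=\min\Big\{k,\frac1{\alpha_m\epsilon^{2t}}\Big\}.
\]
Suppose that $n_m\ge2t$ and
\[
|B_s|=\tilde\Omega\Big(\frac d{\alpha_s^2\epsilon^4}\Big),\qquad
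|B_m|=\tilde\Omega\Big(\frac{c^t\,r_sr_m}{\alpha_m^2\epsilon^{4t}}\Big),\qquad
n^*=\tilde\Omega\Big(\frac{t\,(t+r_m^{1/t})}{\epsilon^2}\Big).
\]
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\hat w$ with $\|\hat w-w_0\|\le\epsilon\sigma$. Its running time is a polynomial in $d$ and the number of samples, of degree independent of $t$.
\end{theorem}

If the small batches have $2t$ samples, a random half of them can serve as $B_m$. As in~\cite{JSK}, the reference need not be labelled if a list of estimates is acceptable.

\begin{corollary}\label{cor:list}
Suppose the hypotheses of Theorem~\ref{thm:main} on $\D_0$ hold for each $\D_i$, $i\in\mathcal I$. Instead of $b^*$, we have a collection of batches of size $n^*$, in which each $i\in\mathcal I$ has fraction at least $\alpha_*$. Using only $\tilde O(1/\alpha_*)$ of these batches, we can compute in polynomial time a list of $\tilde O(1/\alpha_*)$ vectors that, with probability at least $1-\delta$, has an element within $\epsilon\sigma$ of every $w_i$, $i\in\mathcal I$. Here tildes also hide factors of $\log(1/\alpha_*)$.
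\end{corollary}

\subsubsection{Ill-conditioned inputs and arbitrary other sub-populations}

\begin{theorem}\label{thm:cond}
Fix $t\ge1$. Suppose that $k<\infty$ and that Assumptions 1 and 2 hold, while $\D_1,\dots,\D_{k-1}$ are arbitrary. Suppose that $n_m\ge2t$ and
\[
|B_s|=\tilde\Omega\Big(\frac{d^6k^2+d^3\epsilon^{-4}}{\alpha_s^2}\Big),\qquad
|B_m|=\tilde\Omega\Big(\frac{k^2d^{2t}}{\alpha_m^2\epsilon^{4t}}\Big),\qquad
n^*=\tilde\Omega\Big(k+\frac{k^{1/t}}{\epsilon^2}\Big).
\]
Then a polynomial-time algorithm returns $\hat w$ with $\|\Sigma_0^{1/2}(\hat w-w_0)\|\le\epsilon\sigma$ with probability at least $1-\delta$. Here constants depend only on $C$ and $t$, and tildes also hide polylogarithmic factors in $k$ and $C_1$.
\end{theorem}

For $t=1$, the reference has $\tilde O(k/\epsilon^2)$ samples. When $k\le1/(\alpha_s\epsilon^2)$, this is the total number of target samples that~\cite{JSK} draws from its medium batches, although here they must lie in one batch. We have not optimized the powers of $d$.

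\subsubsection{Lower bounds}

In the lower bounds, the batches choose their distributions independently, and choose $\D_0$ with probability at least $2\alpha$. Among $N$ such batches, an $\alpha$ fraction come from $\D_0$ except with probability $e^{-\alpha N/4}$, so our upper bounds apply to these instances.

\begin{theorem}\label{thm:lower}
For every $t\ge1$ there is $c_t>0$ with the following property. Let $m$ be an integer with $1/c_t\le m\le d$, and let $\alpha\le c_t$ and $\epsilon\le c_t/\sqrt{\log m}$. Besides $b^*$, let there be $N$ batches, each of size at most $2t+1$. Suppose an estimator, efficient or not, has error at most $\epsilon\sigma$ with probability at least $2/3$ on all instances with $C=3$ and $C_1=1$. Then
\[
n^*\ge\frac{m}{64\epsilon^2}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $m\le c_t\min\{k,1/\alpha\}^{1/t}$, and $N$ is arbitrary;
\item[(b)] $k=\infty$, $m\log m\le c_t\,\alpha^{-1/t}\epsilon^{-2}$, and $N$ is arbitrary;
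\item[(c)] $m\le c_t\min\{k,1/\alpha\}^{1/t}$ and $N\le c_t\,m\,\epsilon^{-4t-4}$;
\item[(d)] $k\ge3$, $m=d$ and $N\le c_t\,d/(\alpha^2\epsilon^4)$.
\end{enumerate}
Cases (c) and (d) hold even if all sub-populations are linear models with $x$ uniform on $\{\pm1\}^d$ and independent Gaussian noise.
\end{theorem}

Cases (a) and (b) show that both terms of our reference size $\min\{k^{1/t}\epsilon^{-2},\alpha^{-1/t}\epsilon^{-4}\}$ are tight up to logarithms, the first for $k\le1/\alpha$ and the second for $k=\infty$. In particular, four is the smallest batch size that permits a reference of size $\tilde O(\sqrt k/\epsilon^2)$. For $k=\infty$, our reference has one more factor of $1/\epsilon$ than that of~\cite{JSK}, and (b) shows that constant-size batches force it. Case (d) shows that $d/(\alpha^2\epsilon^4)$ batches are needed unless the reference is nearly long enough to be used alone.

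In (a) and (b), the law of the noise depends on $x$, which Assumption 2 permits but the main theorem of~\cite{JSK} does not. Case (c) lies within their model. Its limit on $N$ exceeds the number of batches used in Theorem~\ref{thm:main} once $\epsilon$ is below an inverse polynomial in $d,k,1/\alpha$.

\section{Algorithm for recovering regression vectors}\label{sec:alg}

Every step below uses fresh data. The parameter $\Lambda\ge1$ stands for the weaker form $\|\Sigma_i\|\le\Lambda C_1$ of Assumption 3. For Theorem~\ref{thm:main} it equals $1$.

\textbf{Gradient descent and clipping.} Algorithm~\ref{alg:main} maintains a bound $\rho\ge\|w-w_0\|$. This bound sets the clipping level $\kappa$, and gives an upper bound $s$ on the norm of the mean $\mu$ of the normalized clipped gradient $\phi$. Each step needs $\mu$ only to within a constant fraction of $s$ (Appendix~\ref{app:clip}).

\begin{algorithm}[ht]
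\caption{\textsc{Main}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $w\gets0$, \ $\rho\gets M$, \ $\beta\gets1/(36C_1)$, \ $R\gets\lceil2C_1\log\frac M{\epsilon\sigma}\rceil$, \ $\delta'\gets\delta/((2t+3)R)$
\STATE Split $B_s$ into $R$ random equal parts, and $B_m$ into $Rt$ random equal parts
\WHILE{$\rho>\epsilon\sigma$}
\STATE $\kappa\gets2\sqrt{C_1(CC_1\rho^2+\sigma^2)}$, \ $s\gets\sqrt{C_1}\rho/\kappa$, \ $\phi(x,y):=\clip_\kappa(w\cdot x-y)\,x/(\kappa\sqrt{C_1})$
\STATE $\hat\mu\gets\textsc{GradEst}(\phi,s,\beta,\delta')$
\STATE $w\gets w-\kappa\hat\mu/\sqrt{C_1}$, \ $\rho\gets(1-\frac1{2C_1})\rho$
\ENDWHILE
\STATE Return $w$
\end{algorithmic}
\end{algorithm}

\textbf{Subspace estimation.} The routine $\textsc{Subspace}(v,\alpha,\gamma)$ receives $N$ pairs of vectors $(X_b,X_b')$ in a space of dimension $D$. It sets $\lambda=\alpha\gamma^2/3$ and forms
\[
\hat A=\frac1N\sum_b\frac{X_bX_b'^\top+X_b'X_b^\top}2\;\1\{\|X_b\|\|X_b'\|\le2Dv^2/\lambda\}.
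\]
It returns the span of the eigenvectors of $\hat A$ with eigenvalue above $2\lambda$. If second moments are at most $v$, this span passes within $\gamma$ of any mean shared by an $\alpha$ fraction of the pairs (Appendix~\ref{app:sub}). Algorithm~\ref{alg:grad} calls it once on small batches, to remove the dependence on $d$. It then calls it $t$ times on medium batches, to locate $\mu,\mu^{\otimes2},\dots,\mu^{\otimes t}$.

\begin{algorithm}[ht]
\caption{\textsc{GradEst}$(\phi,s,\beta,\delta')$}\label{alg:grad}
\begin{algorithmic}[1]
\STATE $\gamma\gets\frac1t(\beta^2s/24)^t$, \ $r\gets\min\{k,6\Lambda^t/(\alpha_m\gamma^2)\}$, \ $\ell\gets\lceil512(t+r^{1/t})/\beta^4\rceil$, \ $W_0\gets\R$
\STATE $V\gets\textsc{Subspace}(\Lambda,\alpha_s/2,\beta s)$ on the pairs $(\phi(z),\phi(z'))$ from a fresh part of $B_s$
\FOR{$j=1,\dots,t$}
\STATE For each batch in a fresh part of $B_m$, evaluate $P_{V\otimes W_{j-1}}(\phi(z_1)\otimes\dots\otimes\phi(z_j))$ on two disjoint $j$-tuples of its samples
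\STATE $W_j\gets\textsc{Subspace}(\Lambda^t,\alpha_m/2,\gamma)$ on these pairs, within the space $V\otimes W_{j-1}$
\ENDFOR
\FOR{$\lceil8\log(1/\delta')\rceil$ trials}
\STATE Let each of $\hat a_1,\dots,\hat a_t$ be the average of $P_V\phi/s$ over $\lceil\ell/s^2\rceil$ fresh samples of $b^*$
\STATE $U\gets\textsc{Peel}(W_t,\ell,\hat a_1,\dots,\hat a_t)$
\STATE Record the average of $P_U\phi$ over $\lceil8t\ell/(\beta s)^2\rceil$ fresh samples of $b^*$
\ENDFOR
\STATE Return a recorded vector within $6\beta s$ of more than half of the recorded vectors (or $0$ if there is none)
\end{algorithmic}
\end{algorithm}

\textbf{Peeling.} The reference batch is too short to estimate a vector in $V$. Algorithm~\ref{alg:peel} uses it to select a subspace $U\subseteq V$ of dimension at most $t\ell$, in which it is long enough (Appendix~\ref{app:grad}).

\begin{algorithm}[ht]
\caption{\textsc{Peel}$(W,\ell,\hat a_1,\dots,\hat a_t)$}\label{alg:peel}
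\begin{algorithmic}[1]
\STATE Let $\{T_i\}$ be an orthonormal basis of $W\subseteq V^{\otimes t}$
\FOR{$j=1,\dots,t$}
\STATE $H_j\gets\sum_iT_iT_i^\top$, \ $U_j\gets$ span of the top $\min\{\ell,\dim V\}$ eigenvectors of $H_j$
\STATE $g_j\gets(I-P_{U_j})\hat a_j$, and $T_i\gets T_i^\top g_j$ for every $i$
\ENDFOR
\STATE Return $U_1+\dots+U_t$
\end{algorithmic}
\end{algorithm}

\textbf{Preconditioning.} For Theorem~\ref{thm:cond}, we first whiten the target's inputs. Pairs give a $k$-dimensional space of matrices near $\Sigma_0$. We choose a projection onto this space for which $\tilde O(k)$ reference samples estimate $\Sigma_0$ in spectral norm. Repeating this $O(\log C_1)$ times makes the condition number constant (Appendix~\ref{app:cond}).

\section{Conclusion}

Batches of constant size can replace the medium batches in heterogeneous linear regression. Batches of size $2t$ or $2t+1$ reduce the reference size to $q^{1/t}$ and no further. We do not know whether our number of medium batches is optimal, or whether the additive $k$ in Theorem~\ref{thm:cond} is needed for $t\ge2$. It is also open whether independent noise allows a smaller exponent when the number of batches exceeds the limit in Theorem~\ref{thm:lower}(c).

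\appendix

\section{Other related work}

\textbf{Semi-verified learning.} The reference batch plays the role of the trusted sample in the model of Charikar, Steinhardt and Valiant~\cite{CSV}. Meister and Valiant~\cite{MV} study that model for Boolean assignments, with each source reporting a tuple of constant size.

\textbf{Tools.} Appendix~\ref{app:cond} combines recursive preconditioning~\cite{KLSU}, a matrix form of optimal design~\cite{KW}, and spectral truncation~\cite{Min}. In the lower bounds, matching moments by codes is the idea behind the cubature formulas of~\cite{Kup}, and hiding one direction by moment matching is in the spirit of~\cite{DKS}.

\section{Properties of Clipped Gradients}\label{app:clip}

\begin{lemma}\label{lem:clip}
Let $\|w-w_0\|\le\rho$, define $\kappa,s,\phi$ as in Algorithm~\ref{alg:main}, and let $\mu=\E_0\phi$. Then
\[
\E_i[\phi\phi^\top]\preceq\Sigma_i/C_1\ \text{ for all }i,\qquad\|\mu\|\le s\le\tfrac12,\qquad\|\kappa\sqrt{C_1}\,\mu-\Sigma_0(w-w_0)\|\le\rho/4.
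\]
If $\rho\ge\epsilon\sigma$, then $s\ge\epsilon/(2\sqrt{CC_1+1})$.
\end{lemma}

\begin{proof}
The first claim follows from $|\clip_\kappa|\le\kappa$. Both bounds on $s$ follow from $s=\rho/(2\sqrt{CC_1\rho^2+\sigma^2})$.

Let $h_x(a)=\E_0[\clip_\kappa(a-\eta)\mid x]$. Since $\kappa\ge2\sigma$, Assumption 2 gives $h_x(0)=0$. Hence $h_x(a)=\int_0^a\Pr(|b-\eta|<\kappa\mid x)\,db$. So $|h_x(a)|\le|a|$ and, by Markov's inequality,
\[
|a-h_x(a)|\le|a|(a^2+\sigma^2)/\kappa^2 .
\]
Now put $a=x\cdot(w-w_0)$, so that $\kappa\sqrt{C_1}\mu=\E_0[h_x(a)x]$ and $\Sigma_0(w-w_0)=\E_0[ax]$. For a unit vector $u$, we have $\E_0|a||u\cdot x|\le C_1\rho$, which gives $\|\mu\|\le s$. H\"older's inequality and Assumption 1 give $\E_0|a|^3|u\cdot x|\le CC_1^2\rho^3$. The bias is therefore at most $(CC_1^2\rho^3+C_1\rho\sigma^2)/\kappa^2=\rho/4$.
\end{proof}

\section{Subspace Estimation}\label{app:sub}

We use the matrix Bernstein inequality~\cite{Tro}. If $Y_1,\dots,Y_N$ are independent, centered, symmetric $D\times D$ matrices with $\|Y_b\|\le B$ and $\|\E Y_b^2\|\le\nu$, then
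\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\frac1N\sum_bY_b\Big\|\ge u\Big)\le2D\exp\Big(-\frac{Nu^2}{2\nu+2Bu/3}\Big).
\end{equation}
The next lemma is a version of the subspace guarantee of~\cite{JSK} that needs no almost-sure bound.

\begin{lemma}\label{lem:sub}
Let $(X_b,X_b')_{b\le N}$ be independent pairs, where $X_b,X_b'\in\R^D$ are i.i.d.\ and $\E X_bX_b^\top\preceq vI$. Suppose the means $\mu_b=\E X_b$ take at most $k$ values, and equal $\mu$ for at least $\alpha N$ indices. If $N\ge126Dv^2\log(2D/\delta')/(\alpha^2\gamma^4)$, then with probability at least $1-\delta'$ the output $W$ of $\textsc{Subspace}(v,\alpha,\gamma)$ satisfies
\[
\dim W\le\min\{k,3v/(\alpha\gamma^2)\},\qquad\dist(\mu,W)\le\gamma.
\]
\end{lemma}

\begin{proof}
Fix $b$ and drop the index. Let $Z=(XX'^\top+X'X^\top)/2$, let $L=2Dv^2/\lambda$, and let $\tilde Z=Z\,\1\{\|X\|\|X'\|\le L\}$. Then $\E Z=\mu_b\mu_b^\top$ and
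\[
\E\tilde Z^2\preceq\E Z^2\preceq\E\|X'\|^2\;\E XX^\top\preceq Dv^2I.
\]
By Markov's inequality, $\Pr(\|X\|\|X'\|>L)\le(Dv/L)^2$. For a unit vector $u$, we have $\E(u^\top Zu)^2\le v^2$. So Cauchy--Schwarz gives $\|\E Z-\E\tilde Z\|\le Dv^2/L=\lambda/2$.

Apply~\eqref{eq:bern} with $B=2L$, $\nu=Dv^2$ and deviation $\lambda/2$. Except with probability $2D\exp(-N\lambda^2/(14Dv^2))\le\delta'$, we get $\|\hat A-A\|\le\lambda$, where $A=\frac1N\sum_b\mu_b\mu_b^\top$.

By Weyl's inequality, $A$ then has at least $\dim W$ eigenvalues above $\lambda$. It is positive semidefinite, with rank at most $k$ and trace at most $v$. So $\dim W\le\min\{k,v/\lambda\}$. For a unit vector $u\perp W$, we have $\alpha(u\cdot\mu)^2\le u^\top Au\le3\lambda=\alpha\gamma^2$.
\end{proof}

\section{Gradient Estimation}\label{app:grad}

The following theorem is the guarantee for \textsc{GradEst}. It does not use the regression structure.

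\begin{theorem}\label{thm:grad}
Let $\beta,s\in(0,1]$. Suppose $\E_0\phi\phi^\top\preceq I$, $\E_i\phi\phi^\top\preceq\Lambda I$ for all $i$, and $\mu=\E_0\phi$ has norm at most $s$. Define $\gamma,r,\ell$ as in Algorithm~\ref{alg:grad}, and let $p=\min\{k,6\Lambda/(\alpha_s\beta^2s^2)\}$. Suppose that the part of $B_s$ and each of the $t$ parts of $B_m$ have target fractions at least $\alpha_s/2$ and $\alpha_m/2$, and sizes at least
\[
\frac{504\,d\Lambda^2\log(2d/\delta')}{\alpha_s^2\beta^4s^4}\qquad\text{and}\qquad\frac{504\,pr\Lambda^{2t}\log(2pr/\delta')}{\alpha_m^2\gamma^4},
\]
respectively. Then \textsc{GradEst} uses $O(t\ell\log(2/\delta')/(\beta s)^2)$ reference samples, and its output satisfies $\|\hat\mu-\mu\|\le9\beta s$ with probability at least $1-(t+2)\delta'$.
\end{theorem}

The core of the proof is the analysis of \textsc{Peel}.

\begin{lemma}\label{lem:peel}
Let $a\in V$ with $\|a\|\le1$, and let $\beta\in(0,1]$. Let $W\subseteq V^{\otimes t}$ satisfy $\dim W\le r$ and $\dist(a^{\otimes t},W)\le(\beta^2/24)^t$. Let $\ell\ge512(t+r^{1/t})/\beta^4$ be an integer, and let $\hat a_1,\dots,\hat a_t\in V$ be independent, with mean $a$ and covariance at most $I/\ell$. Then the output $U$ of \textsc{Peel} has dimension at most $t\ell$, and $\dist(a,U)\le\beta$ with probability at least $7/8$.
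\end{lemma}

\begin{proof}
Let $Q_j=I-P_{U_j}$, and let $\E^{(j)}$ denote expectation given $\hat a_1,\dots,\hat a_{j-1}$. These vectors determine $H_j$ and $Q_j$. We have
\begin{equation}\label{eq:g}
\E^{(j)}[g_jg_j^\top]\preceq Q_j(aa^\top+I/\ell)Q_j\preceq2I.
\end{equation}
Put $G=g_1\otimes\dots\otimes g_t$. We bound $\langle a^{\otimes t},G\rangle=\prod_j(a\cdot g_j)$ from above, and then from below on the event that $a$ is far from $U$.

\emph{Upper bound.} Let $F_j$ be the value of $\sum_i\|T_i\|^2$ after $j$ contractions. Then $F_0\le r$, $\tr H_j=F_{j-1}$, $F_j=g_j^\top H_jg_j$, and $F_t=\|P_WG\|^2$. Since $Q_j$ removes the top $\ell$ eigenvectors, $\|Q_jH_jQ_j\|\le F_{j-1}/\ell$. By~\eqref{eq:g},
\[
\E^{(j)}F_j\le a^\top Q_jH_jQ_ja+\tr(H_j)/\ell\le2F_{j-1}/\ell .
\]
Hence $\E\|P_WG\|^2\le r(2/\ell)^t\le(\beta^2/16)^{2t}$.

Let $\Delta=a^{\otimes t}-P_Wa^{\otimes t}$. By~\eqref{eq:g}, each contraction at most doubles the expected squared norm of a tensor determined by the past. So $\E\langle\Delta,G\rangle^2\le2^t\|\Delta\|^2\le(\beta^2/16)^{2t}$. Since $|\langle a^{\otimes t},G\rangle|\le\|P_WG\|+|\langle\Delta,G\rangle|$,
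\[
\big(\E\langle a^{\otimes t},G\rangle^2\big)^{1/2}\le2(\beta^2/16)^t\le\tfrac14(\beta^2/2)^t .
\]
Thus the event $\prod_j(a\cdot g_j)\ge(\beta^2/2)^t$ has probability at most $1/16$.

\emph{Lower bound.} Given the past, $a\cdot g_j$ has mean $m_j=\|Q_ja\|^2$ and variance at most $m_j/\ell$. By Chebyshev's inequality and a union bound,
\[
\Pr\big(\exists j:\ m_j>\beta^2\text{ and }a\cdot g_j<m_j/2\big)\le\frac{4t}{\ell\beta^2}\le\frac1{16}.
\]
If $\dist(a,U)>\beta$, then $m_j>\beta^2$ for all $j$, so one of these two events occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
By Lemma~\ref{lem:sub}, except with probability $\delta'$, we have $\dim V\le p$ and $\dist(\mu,V)\le\beta s$. Put $a=P_V\mu/s$, so that $\|a\|\le1$. Let $e_j=\dist(a^{\otimes j},W_j)$, with $e_0=0$.

Suppose $\dim W_{j-1}\le r$, and condition on $V$ and $W_{j-1}$. The vectors formed at level $j$ lie in a space of dimension at most $pr$. Samples within a batch are independent, so these vectors have second moment at most $\Lambda^jI\preceq\Lambda^tI$. Their mean depends only on the batch's distribution, and for $\D_0$ it is $s^j\,a\otimes P_{W_{j-1}}a^{\otimes(j-1)}$. By Lemma~\ref{lem:sub}, except with probability $\delta'$,
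\[
\dim W_j\le r,\qquad e_j\le\|a\|e_{j-1}+\gamma/s^j\le e_{j-1}+\gamma/s^t .
\]
By induction, $\dim W_t\le r$ and $e_t\le(\beta^2/24)^t$.

Condition on these events. The trials are now independent, and Lemma~\ref{lem:peel} applies to each. Given $U$, the recorded vector has mean $sP_Ua$, and its expected squared distance from this mean is at most $\beta^2s^2/8$. So, with probability at least $3/4$, it is within $3\beta s$ of $\mu$.

By Hoeffding's inequality, more than half of the trials are this accurate, except with probability $\delta'$. Each accurate vector then passes the test in the last line. Every vector that passes is within $6\beta s$ of an accurate one, and hence within $9\beta s$ of $\mu$.
\end{proof}

\section{Final Estimation Guarantees}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loop runs at most $R$ times. In every round $s=\Omega(\epsilon)$, by Lemma~\ref{lem:clip}, and $\beta$ is a constant. With $\Lambda=1$ and a suitable $c'=c'(C,C_1)$, this gives
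\[
p=O(r_s),\qquad\gamma^{-1}\le(c'/\epsilon)^t,\qquad r\le6c'^{\,2t}r_m,\qquad\ell=O(t+r_m^{1/t}).
\]
So the stated amounts of data meet the size requirements of Theorem~\ref{thm:grad} in all rounds.

By the Chernoff bound for sampling without replacement, each of the $R(t+1)$ random parts has at least half of the guaranteed target fraction, except with probability $\delta'$. Condition on the partition. The data of each round are then independent of the current $w$.

Suppose $\|w-w_0\|\le\rho$ at the start of a round, as is true initially. By Lemma~\ref{lem:clip} and Theorem~\ref{thm:grad}, except with probability $(t+2)\delta'$,
\[
\|\kappa\sqrt{C_1}\hat\mu-\Sigma_0(w-w_0)\|\le9\beta C_1\rho+\rho/4=\rho/2 .
\]
After the update, the error is at most $\|I-\Sigma_0/C_1\|\rho+\rho/(2C_1)\le(1-\frac1{2C_1})\rho$. The invariant is preserved, so the output is within $\epsilon\sigma$ of $w_0$. The total failure probability is at most $R(2t+3)\delta'=\delta$.

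No tensor is stored explicitly. We keep an orthonormal basis of $W_j$ in the coordinates of $V\otimes W_{j-1}$, a matrix with at most $pr^2$ entries. Projections of product tensors are computed recursively from
\[
P_{W_j}(u\otimes T)=P_{W_j}(P_Vu\otimes P_{W_{j-1}}T).
\]
Contracting the first factor of an element of $W_j$ gives an element of $W_{j-1}$, so \textsc{Peel} runs in the same coordinates. We abort if a dimension bound fails. All matrices then have polynomial size.
\end{proof}

\begin{remark}\label{rem:Lambda}
Suppose $k<\infty$, $t$ is fixed, and the other sub-populations satisfy only $\|\Sigma_i\|\le\Lambda C_1$. Since $p,r\le k$, the same proof works with $|B_s|=\tilde O(d\Lambda^2/(\alpha_s^2\epsilon^4))$, $|B_m|=\tilde O(k^2\Lambda^{2t}/(\alpha_m^2\epsilon^{4t}))$ and $n^*=\tilde O(k^{1/t}/\epsilon^2)$, where tildes also hide $\log k$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:list}]
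Since $|\mathcal I|\le1/\alpha_*$, a random sample of $\lceil\alpha_*^{-1}\log(2/(\alpha_*\delta))\rceil$ long batches contains one from every $i\in\mathcal I$, except with probability $\delta/2$. Run Algorithm~\ref{alg:main} with each of them as the reference and with failure probability $\alpha_*\delta/2$. Take a union bound over one run for each $i\in\mathcal I$.
\end{proof}

\section{Removing the Conditioning Assumption}\label{app:cond}

In this section, let $\omega=1/60$, $L=C/\omega^2$, $\bar x=x\,\1\{\|x\|^2\le Ld\}$ and $\bar\Sigma=\E_0\bar x\bar x^\top$. If $\Sigma_0\preceq I$, then $\Pr_0(\|x\|^2>Ld)\le1/L$. Cauchy--Schwarz and the fourth-moment bound then give
\begin{equation}\label{eq:trunc}
(1-\omega)\Sigma_0\preceq\bar\Sigma\preceq\Sigma_0 .
\end{equation}
For $Y\succ0$ of trace one, define an inner product on symmetric matrices by $\langle A,B\rangle_Y=\tr(AYB)$. Its norm satisfies $\|A\|_Y\le\|A\|$.

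\begin{lemma}\label{lem:design}
Given a $p$-dimensional space $W$ of symmetric $d\times d$ matrices, one can find in polynomial time $Y\succ0$ of trace one and a $\langle\cdot,\cdot\rangle_Y$-orthonormal basis $A_1,\dots,A_p$ of $W$ with $\sum_jA_j^2\preceq4pI$.
\end{lemma}

\begin{proof}
Let $\Gamma(Y)\le1$ be the Gram determinant, under $\langle\cdot,\cdot\rangle_Y$, of a fixed Frobenius-orthonormal basis of $W$. Start from $Y=I/d$, where $\Gamma=d^{-p}$, and compute a $Y$-orthonormal basis. If the conclusion fails, there is a unit vector $u$ for which the positive semidefinite matrix $H_{ij}=(A_iu)\cdot(A_ju)$ has trace above $4p$. Replace $Y$ by $(pY+uu^\top)/(p+1)$. This multiplies $\Gamma$ by
\[
\Big(\frac p{p+1}\Big)^p\det(I+H/p)\ge e^{-1}(1+\tr H/p)\ge5/e .
\]
So there are at most $2p\log d$ updates.
\end{proof}

\begin{lemma}\label{lem:cov}
Suppose $\Sigma_0\preceq I$ and $\D_0$ satisfies the fourth-moment bound of Assumption 1. Let the other $k-1$ distributions be arbitrary. Given $\tilde O(d^6k^2/\alpha_s^2)$ pairs with target fraction at least $\alpha_s/2$, and $O(k\log(2d/\delta'))$ reference samples, one can compute in polynomial time a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma_0\|\le1/10$, except with probability $2\delta'$.
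\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sub} to the vectors $\bar x\bar x^\top$ in the space of symmetric matrices with the Frobenius norm, taking $v=(Ld)^2$ and $\gamma=\omega/\sqrt k$. We obtain a space $W$ of dimension at most $k$ such that $\bar\Sigma-\Delta\in W$ for some $\Delta$ with $\|\Delta\|\le\omega/\sqrt k$.

Take $Y$ and $\{A_j\}$ from Lemma~\ref{lem:design}, and let $\Pi$ be the $\langle\cdot,\cdot\rangle_Y$-orthogonal projection onto $W$. For $A=\sum_jc_jA_j$ and a unit vector $u$, Cauchy--Schwarz gives $\|Au\|\le\|c\|(\sum_j\|A_ju\|^2)^{1/2}$. Hence $\|A\|\le2\sqrt k\|A\|_Y$ on $W$, and
\begin{equation}\label{eq:projbias}
\|\Pi\bar\Sigma-\bar\Sigma\|=\|\Pi\Delta-\Delta\|\le(2\sqrt k+1)\|\Delta\|\le3\omega .
\end{equation}

For a reference sample, let $X=\Pi(\bar x\bar x^\top)=\sum_j\xi_jA_j$, where $\xi_j=\bar x^\top YA_j\bar x$. By Minkowski's inequality applied to the rows, $\E_0\|F\bar x\|^4\le C\|F\|_F^4$ for every matrix $F$. If $\|c\|=1$ and $A=\sum_jc_jA_j$, then
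\[
c\cdot\xi=(Y^{1/2}\bar x)\cdot(Y^{1/2}A\bar x),\qquad\|Y^{1/2}\|_F=\|Y^{1/2}A\|_F=1 .
\]
So $\E(c\cdot\xi)^2\le C$ by Cauchy--Schwarz. It follows that, for every unit vector $u$,
\[
u^\top\E[X^2]u=\E\Big\|\sum_j\xi_jA_ju\Big\|^2\le C\sum_j\|A_ju\|^2\le4Ck=:\nu .
\]

Let $\tilde X$ be $X$ with all eigenvalues of magnitude above $\nu/\omega$ set to zero. Then $\tilde X^2\preceq X^2$ and $\pm(X-\tilde X)\preceq\omega X^2/\nu$. Thus $\|\E\tilde X-\Pi\bar\Sigma\|\le\omega$. Let $\hat\Sigma$ be the average of $\tilde X$ over the reference samples. By~\eqref{eq:bern}, $\|\hat\Sigma-\E\tilde X\|\le\omega$ except with probability $\delta'$. Together with~\eqref{eq:trunc} and~\eqref{eq:projbias}, the total error is at most $6\omega=1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Invertible linear maps of $x$ preserve the fourth-moment bound and the noise conditions. First divide $x$ by $\sqrt{C_1}$, so that the target's second moment $\Sigma$ satisfies $I/K\preceq\Sigma\preceq I$ with $K=C_1$.

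Apply Lemma~\ref{lem:cov} and put $H=\hat\Sigma+I/10$. Then
\[
\Sigma\preceq H\preceq\Sigma+I/5\preceq(1+K/5)\Sigma .
\]
Replacing $x$ by $H^{-1/2}x$ therefore replaces $K$ by $1+K/5$. After $\lceil\log_5(4C_1)\rceil$ rounds, $K\le3/2$. Each round uses fresh reference samples and a fresh random part of $B_s$, as in Appendix~\ref{app:final}, and we choose $\delta'$ so that all rounds succeed except with probability $\delta/2$. Scaling by $\sqrt2$, we obtain an invertible $T$ with $\frac43I\preceq T\Sigma_0T^\top\preceq2I$.

Map every unused sample $(x,y)$ to $(Tx,y)$ if $\|Tx\|^2\le2Ld$, and to $(0,0)$ otherwise. By~\eqref{eq:trunc}, the new target satisfies Assumption 1 with constants $2C$ and $2$. The truncation depends only on $x$, so Assumption 2 holds with regression vector $w'=T^{-\top}w_0$, where $\|w'\|^2\le w_0^\top\Sigma_0w_0\le C_1M^2$. Every other sub-population now has second moment at most $2Ld$.

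By Remark~\ref{rem:Lambda} with $\Lambda=Ld$, we find $\hat w'$ within $\epsilon\sigma/2$ of $w'$, except with probability $\delta/2$. The estimate $\hat w=T^\top\hat w'$ satisfies $\|\Sigma_0^{1/2}(\hat w-w_0)\|\le\sqrt2\|\hat w'-w'\|\le\epsilon\sigma$.
\end{proof}

\section{Proof of the Lower Bounds}

We prove Theorem~\ref{thm:lower}. Set $\sigma=1$ and $\rho=2\epsilon$, and identify $\R^m$ with the first $m$ coordinates of $\R^d$. The target vector will be $w_v=\rho v/\sqrt m$ for a random $v\in\{\pm1\}^m$. We write $\odot$ for the coordinatewise product. Constants in $O_t(\cdot)$ do not depend on $c_t$, which is chosen last.

We use the following construction~\cite{ABI}. There is a multiset $\mathcal C_t\subseteq\{\pm1\}^m$ of size at most $2(2m)^t$ on which any $2t+1$ coordinates are independent and uniform. After a sign change, we may assume that it contains the all-ones vector $\1$.

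\begin{lemma}\label{lem:fano}
Let $m\ge56$, and let $v$ be uniform on a set containing at least half of $\{\pm1\}^m$. If an estimator is within $\epsilon$ of $w_v$ with probability at least $2/3$, then the mutual information between $v$ and the data is at least $m/16$.
\end{lemma}

\begin{proof}
If $w_v$ and $w_{v'}$ are within $\epsilon$ of the same point, then $v$ and $v'$ differ in at most $m/4$ places. By Hoeffding's inequality, a fixed estimate therefore succeeds with probability at most $2e^{-m/8}$. Fano's inequality bounds the information below by $\frac23(m/8-\log2)-\log2\ge m/16$.
\end{proof}

The next lemma hides the target among other regression vectors.

\begin{lemma}\label{lem:hide}
In cases (a) and (b) there is a distribution $\pi$ on $\R^m$ such that:
\begin{enumerate}
\item it has mass at least $2\alpha$ at $w_{\1}$;
\item for $\theta\sim\pi$, the moments of $v\odot\theta$ of degree at most $2t+1$ do not depend on $v\in\{\pm1\}^m$;
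\item it has at most $\min\{k,2(2m)^{2t+1}\}$ atoms, each of squared norm $O_t(c_t/\log m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), take $\pi$ uniform on $\rho\,\mathcal C_t/\sqrt m$. For small $c_t$, we have $|\mathcal C_t|\le\min\{k,1/(2\alpha)\}$, and all three claims follow.

In case (b), let $f(\xi,\tau)$ be the vector of monomials $\xi^{2i}\tau^{2j}$ with $i+j\le t$, including the constant. Let $\tau_0$ be uniform on $[1,2]$, let $G\sim\mathcal N(0,I_m)$ be independent of it, and put $\bar f=\E f(\tau_0G_1,\tau_0)$.

The point $\bar f$ is interior to the convex cone generated by $f(\R^2)$. Otherwise, a separating hyperplane would give a nonzero polynomial that is nonnegative on $\R^2$ and has nonpositive mean under a law with a density, which is impossible. Enclose $\bar f$ in a small simplex inside the cone, and write each vertex as a finite nonnegative combination of values of $f$. We obtain a finite set $S_t\subset\R^2$ and $\gamma_t\in(0,1]$, depending only on $t$, with the following property. Every vector within $\gamma_t$ of $\bar f$ in the maximum norm is the integral of $f$ against a nonnegative measure on $S_t$.

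Let $A=(\gamma_t/(4\alpha))^{1/(2t)}$, which is at least $1$ for small $c_t$. Represent $\bar f-4\alpha f(A,0)$ by such a measure, add mass $4\alpha$ at $(A,0)$, and multiply the first coordinate by a random sign. This gives a random pair $(\xi,\tau)$ that equals $(A,0)$ with probability at least $2\alpha$, and satisfies
\[
\E\,\xi^i\tau^{2j}=\E\,(\tau_0G_1)^i\tau_0^{2j}\qquad\text{whenever }i+2j\le2t+1 .
\]

Let $g_2,\dots,g_m$ be independent of each other and of $(\xi,\tau)$, each distributed as the $(t+1)$-point Gauss--Hermite quadrature rule. They are bounded by $O_t(1)$ and match the first $2t+1$ standard Gaussian moments. Extend $u_1=\1/\sqrt m$ to an orthonormal basis $u_1,\dots,u_m$, and set
\[
\theta=\frac\rho A\Big(\xi u_1+\tau\sum_{j\ge2}g_ju_j\Big).
\]
Consider a monomial of degree at most $2t+1$ in the coordinates of this basis. If its total degree in coordinates $2,\dots,m$ is odd, it has mean zero under both $\theta$ and $\rho\tau_0G/A$. If that degree is even, the two means agree by the moment identity above. The law of $\tau_0G$ is invariant under rotations and sign changes, which proves claim 2.

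The vector $\theta$ equals $w_{\1}$ with probability at least $2\alpha$. Every value of $\theta$ has squared norm at most $\rho^2+O_t(\rho^2m/A^2)=O_t(c_t/\log m)$. Finally, keep the atom at $w_{\1}$. By Carath\'eodory's theorem, the rest of the law can be replaced by a measure on at most $(m+1)^{2t+1}$ of its atoms with the same moments up to degree $2t+1$.
\end{proof}

\begin{proof}[Proof of cases (a) and (b)]
Let the first $m$ coordinates of $x$ be uniform on $\mathcal C_2$, and let the others be independent random signs. The coordinates are $4$-wise independent, so Assumption 1 holds with $C=3$ and $C_1=1$.

If $|w\cdot x|\le1$ on the support of $x$, define $\mathcal Q_w$ by $y\in\{\pm1\}$ and $\Pr(y\mid x)=(1+y\,w\cdot x)/2$. Given $x$, its noise has mean zero, variance at most $1$ and magnitude at most $2$. So Assumption 2 holds.

Call $v$ good if $|(v\odot\theta)\cdot x|\le1$ for all atoms $\theta$ of $\pi$ and all $x\in\mathcal C_2$. For uniform $v$, each of these $m^{O(t)}$ conditions fails with probability at most $2\exp(-1/(2\|\theta\|^2))$. So at least half of all $v$ are good when $c_t$ is small.

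Draw a good $v$ uniformly. Let each batch use $\mathcal Q_{v\odot\theta}$ with an independent $\theta\sim\pi$, and let $\D_0=\mathcal Q_{w_v}$. Under $\mathcal Q_w$, the probability of any outcome of a batch is a polynomial in $w$ of degree at most $2t+1$. By Lemma~\ref{lem:hide}, the law of the $N$ batches does not depend on $v$.

Each reference sample contributes information at most $\mathrm{KL}(\mathcal Q_{w_v}\|\mathcal Q_0)\le\E(w_v\cdot x)^2=4\epsilon^2$. Lemma~\ref{lem:fano} gives $4\epsilon^2n^*\ge m/16$.
\end{proof}

\begin{proof}[Proof of cases (c) and (d)]
Now let $v$ be uniform on $\{\pm1\}^m$, let $x$ be uniform on $\{\pm1\}^d$, and let the noise be $\mathcal N(0,1)$. Consider a batch of $n\le2t+1$ samples with input matrix $X$, whose regression vector $w$ has law $\pi$. Given $X$, its outputs have density
\[
L_\pi(y)=\E_{w\sim\pi}\exp(y\cdot Xw-\|Xw\|^2/2)
\]
with respect to $\mathcal N(0,I_n)$. In $L^2(\mathcal N(0,I_n))$, the functions $\exp(y\cdot a-\|a\|^2/2)$ and $\exp(y\cdot a'-\|a'\|^2/2)$ have inner product $e^{a\cdot a'}$. Therefore
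\begin{equation}\label{eq:herm}
\|L_\pi-L_{\bar\pi}\|_{L^2}^2=\sum_{j\ge1}\frac1{j!}\big\|\E_\pi(Xw)^{\otimes j}-\E_{\bar\pi}(Xw)^{\otimes j}\big\|^2 .
\end{equation}
The even moments of a sum of random signs are at most those of a Gaussian with the same variance. For $\|w\|=\rho$, this gives $\E_X\exp(\|Xw\|^2/(4\rho^2))\le2^{n/2}$, and hence
\begin{equation}\label{eq:mom}
\E_X\|Xw\|^{2j}/j!\le2^{n/2}(4\rho^2)^j .
\end{equation}

In case (c), let $\pi$ be uniform on $\rho(v\odot\mathcal C_t)/\sqrt m$, and let $\bar\pi$ be uniform on $\rho\{\pm1\}^m/\sqrt m$. The terms of~\eqref{eq:herm} with $j\le2t+1$ vanish, and $L_{\bar\pi}\ge e^{-n\rho^2/2}$ by Jensen's inequality. By~\eqref{eq:mom}, the $\chi^2$-divergence between the two batch laws is $O_t(\epsilon^{4t+4})$, and so is the KL divergence.

In case (d), let $\pi$ have mass $2\alpha$ at each of $\pm w_v$ and the rest at $0$, and let $\bar\pi$ be the point mass at $0$. Then $L_{\bar\pi}=1$, the term $j=1$ vanishes, and term $j$ is at most $16\alpha^2\|Xw_v\|^{2j}/j!$. The KL divergence is $O_t(\alpha^2\epsilon^4)$.

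In both cases $\bar\pi$ does not depend on $v$. For small $c_t$, the $N$ batches therefore contribute information at most $m/32$. Each reference sample contributes at most $\rho^2/2=2\epsilon^2$. Lemma~\ref{lem:fano} gives $2\epsilon^2n^*\ge m/32$.
\end{proof}

\begin{remark}
With pairs alone, some bound on $k$ is necessary in Theorem~\ref{thm:cond}. Take $m=d$ and the distributions $\mathcal Q_w$ above, with $w=w_v$ and $|w\cdot x|\le1$ on the support. The measure $\mathcal R=4\mathcal Q_0^{\otimes2}-\mathcal Q_w^{\otimes2}$ is nonnegative. Give weight $1/8$ to $\mathcal Q_w$, weight $\mathcal Q_w(z)/8$ to the point mass at each $z$, and weight $\mathcal R(z,z')/4$ to the uniform distribution on $\{z,z'\}$ for each ordered pair $(z,z')$. A pair from this mixture is equally likely to be two independent draws from $\mathcal Q_0$ or one draw repeated. Its law does not depend on $v$, so Lemma~\ref{lem:fano} forces $n^*\ge d/(64\epsilon^2)$ for $d$ and $\epsilon$ as in Theorem~\ref{thm:lower}.
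\end{remark}

\end{document}
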